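# Cutoff for Langevin and Hamiltonian Monte Carlo Holds from Typical Starts and Can Fail from the Mode

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov chain has cutoff when its distance to equilibrium falls from nearly one to nearly zero in a negligible fraction of its mixing time. For Gaussian targets in dimension $d$, the unadjusted Langevin algorithm (ULA) has cutoff from every starting point once the condition number satisfies $\kappa=o(\log d)$. Papagiannouli, Romito and Settecasi conjectured that the same holds for all smooth strongly log-concave targets.

We disprove this conjecture, even for bounded $\kappa$. In every large dimension we construct a well-conditioned target on which the Langevin diffusion, started at the mode, mixes in time independent of $d$ and has no cutoff. The same holds for ULA at every step size up to $d^{-1/2}$. The potential steers the law of the process onto a random error-correcting code, which noise then erases in bounded time.

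We also prove that the conjectured criterion is correct from all but an exponentially small fraction of starting points, for polynomially small step sizes. This positive result covers exact and unadjusted Hamiltonian Monte Carlo as well as ULA.

## 1 Introduction

Let $\nu\propto e^{-f}$ be a probability measure on $\mathbb R^d$ with $mI\preceq\nabla^2f\preceq LI$, and write $\kappa=L/m$. ULA and Hamiltonian Monte Carlo (HMC) are the standard gradient-based methods for sampling from $\nu$. Their theory consists mostly of upper bounds on the mixing time. Much less is known about the shape of the convergence curve.

For the standard Gaussian the shape is simple. Started at the origin, the Langevin diffusion has variance $1-e^{-2t}$ in each coordinate. With $d$ coordinates, this deficit is detectable until $t\approx\frac14\log d$ and undetectable a bounded time later. Such an abrupt transition is called *cutoff* [AD86].

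Two quantities decide whether cutoff occurs. The *window* is the duration of the drop, and the *delay* is the time before the drop begins. For ULA, Papagiannouli, Romito and Settecasi [PRS26] control the window by the relaxation time on strongly log-concave targets. For Gaussian targets they show that $\kappa=o(\log d)$ gives cutoff from the mode and from every other point, and that no weaker condition on $\kappa$ suffices. They conjecture that this extends to general smooth strongly log-concave targets.

The conjecture is thus a question about the delay. Must a chain started from a single point always pay for the dimension?

### 1.1 Main Results

**The delay can be independent of the dimension.** We construct targets with $\kappa=O(1)$ on which ULA, started at the mode with any step size $\eta\le d^{-1/2}$, satisfies
$$c\,e^{-4\eta k}\le \mathsf{TV}(\text{law after }k\text{ steps},\ \text{invariant law})\le C\,e^{-c\eta k}$$
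with absolute constants. This rules out cutoff. The range of step sizes is the one in which ULA is accurate in total variation: if $\eta\sqrt d\to\infty$, its invariant law is asymptotically singular to the target even for the standard Gaussian.

**Hiding in a code.** The obstacle is that a mismatch in a mean or a variance decays only exponentially, and so stays visible for a time of order $\log d$. We use a law that has no such mismatch but is still far from equilibrium: a thin neighborhood of the image of a random cubic map. A bounded amount of noise brings it within bounded Wasserstein distance of a Gaussian. We show that a smooth, time-dependent, strongly convex potential can steer a point mass to this law.

**Removing the time dependence.** The radius of an auxiliary block of coordinates serves as a clock. Left alone, that block would itself need time $\log d$ to equilibrate. We therefore use the distance to the code as a second clock, which drives the first one to equilibrium in bounded time. Noise then erases the second clock.

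**Summary of contributions.**

- We bound the window of exact and unadjusted HMC from every starting point, with no explicit dependence on $d$ (Theorem 1).
- We prove a logarithmic delay from typical starting points (Theorem 2). Hence $\kappa=o(\log d)$ gives cutoff from these points (Corollary 1).
- We show that cutoff can fail from the mode with $\kappa$ bounded (Theorem 3).

### 1.2 Consequences for Initialization

The mode is a common initialization. Theorem 3 shows that no lower bound growing with $d$ can hold from it for all well-conditioned targets, when time is measured as $\eta k$. Theorem 2 shows that the factor $\log d$ is unavoidable when the chain must instead forget a typical sample. Both behaviors occur on the same target.

### 1.3 Theoretical Context and Related Work on Cutoff

Salez [Sal25] proved cutoff for non-negatively curved diffusions whose mixing time is much larger than their relaxation time. Pedrotti and Salez [PS25] gave a proof by optimal transport and extended it to the proximal sampler. The results of [PRS26] cover ULA and its projected and stochastic-gradient variants.

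Theorem 1 follows the strategy of [PS25], and for ULA it recovers a bound of the type in [PRS26]. For HMC it needs a Wasserstein-to-KL estimate. We obtain this from the one-shot coupling of Bou-Rabee and Eberle [BE23] and its KL analysis by Bou-Rabee, Mitra and Wibisono [BMW26]. We use a Frobenius-norm version, as in [CGJ23], together with the gradual shifts of [AC23].

We know of no earlier cutoff theorem for HMC on general strongly log-concave targets, and of no earlier example like Theorem 3. The sources of individual devices are credited where they are used.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm of a multilinear map, and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive constants that do not depend on the dimension.

### 2.1 Distances and cutoff

We use total variation $\mathsf{TV}$, the Kullback–Leibler divergence $\mathsf{KL}$, and the Wasserstein distances $W_1\le W_2$. If $\mu$ is the image of a standard Gaussian under an $A$-Lipschitz map, Talagrand's inequality [Tal96] gives
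$$W_2^2(\lambda,\mu)\le 2A^2\,\mathsf{KL}(\lambda\|\mu)\qquad\text{for all }\lambda. \tag{1}$$

For a kernel $P$ with invariant law $\nu_h$, set
$$\Delta_x(k)=\mathsf{TV}(\delta_xP^k,\nu_h),\qquad t_x(\varepsilon)=\min\{k:\Delta_x(k)\le\varepsilon\}.$$

**Definition 1 (Cutoff).** A sequence of chains and starting points has cutoff if $t_x(\varepsilon)/t_x(1-\varepsilon)\to1$ for every $\varepsilon\in(0,1/2)$.

### 2.2 Hamiltonian and Langevin Monte Carlo

Fix an integration time $T>0$ and a step $h$ dividing $T$. Let $q(x,v)$ be the position after $T/h$ velocity Verlet steps for $\ddot q=-\nabla f(q)$, started at $(x,v)$. For $h=0$, let $q$ be given by the exact flow. The chain is
$$X_{k+1}=q(X_k,\xi_k),\qquad \xi_k\sim\mathcal N(0,I)\text{ independent}.$$
We denote its kernel by $P$ and its invariant law by $\nu_h$. For $h=0$ this is exact HMC, which is reversible for $\nu_0=\nu$. For $h=T$ it is ULA with step size $\eta=T^2/2$:
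$$X_{k+1}=X_k-\eta\nabla f(X_k)+\sqrt{2\eta}\,\xi_k .$$
We write $\tau=1/(mT^2)$.

## 3 Contraction and One-Shot Couplings

**Assumption 1.**

(a) $f\in C^2$, $mI\preceq\nabla^2f\preceq LI$ with $m>0$, and $LT^2\le1/4$.

(b) If $h=T$, set $\ell=0$. Otherwise assume $\|\nabla^2f(x)-\nabla^2f(y)\|_F\le M|x-y|$, and set $\ell=\lceil\log_2(1+MT^3)\rceil$.

The next three lemmas hold under Assumption 1 and are proved in Appendix A. The first is a form of the contraction estimates in [CV22, BS23]. It implies that $\nu_h$ exists and has a finite second moment.

**Lemma 1.** For all $x,y,u,v$,
$$|q(x,v)-q(y,v)|^2\le\Big(1-\frac1{2\tau}\Big)|x-y|^2,$$
$$|q(x,v)-q(y,v)-(x-y)|\le\tfrac17|x-y|,\qquad |q(x,v+u)-q(x,v)-Tu|\le\tfrac T7|u|.$$

**Lemma 2.** For all $x,y$ there is a diffeomorphism $\varphi$ with $q(x,v)=q(y,\varphi(v))$ for all $v$, and
$$\mathsf{KL}\big(\varphi_\#\mathcal N(0,I)\,\|\,\mathcal N(0,I)\big)\le4^\ell|x-y|^2/T^2.$$

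**Lemma 3.** For every integer $r\ge1$,
$$\mathsf{KL}(\delta_xP^{r+\ell}\|\delta_yP^{r+\ell})\le\frac{2|x-y|^2}{rT^2}.$$
Consequently, for every law $\mu$ and every $k\ge0$,
$$\mathsf{TV}(\mu P^{k+\lceil\tau\rceil+\ell},\nu_h)\le\sqrt m\,e^{-k/(4\tau)}\,W_1(\mu,\nu_h). \tag{2}$$

## 4 Main Results

### 4.1 Cutoff from Typical Starts

We outline the proofs of the next two theorems in Section 5 and give them in Appendix B.

**Theorem 1 (Window).** Under Assumption 1, for every $x\in\mathbb R^d$ and $\varepsilon\in(0,1/2)$,
$$t_x(\varepsilon)-t_x(1-\varepsilon)\le 8\tau\log(3/\varepsilon)+\ell .$$

**Theorem 2 (Delay).** Fix $a\in(0,1]$. Suppose that Assumption 1 holds, $Lh^2\le d^{-a}$, $\kappa\le d^{a/8}$ and $d\ge d_0(a)$. Then there is a set $\mathcal G$ with $\nu(\mathcal G)\ge1-e^{-d^{1/4}}$ such that
$$\Delta_x(k)\ge1-e^{-d^{1/4}}\qquad\text{for all }x\in\mathcal G\text{ and }k\le\frac{a\log d}{4LT^2}.$$

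Dividing the window by the delay gives the following.

**Corollary 1.** Suppose that Assumption 1 holds, that $Lh^2\le d^{-a}$ for a fixed $a\in(0,1]$, and that $\kappa+LT^2\ell=o(\log d)$. Then cutoff holds from every sequence of starting points in $\mathcal G$.

For ULA, the last hypothesis is exactly $\kappa=o(\log d)$. For HMC it reduces to this whenever $M\le d^{o(1)}L^{3/2}$.

### 4.2 Failure of Cutoff from the Mode

We outline the proof of the next theorem in Section 6 and give it in Appendices C–E.

**Theorem 3.** There are absolute constants $c,C,d_0$ with the following property. For every $d\ge d_0$ there is $f\in C^\infty(\mathbb R^d)$ with
$$\nabla f(0)=0,\qquad cI\preceq\nabla^2f\preceq CI,\qquad\|\nabla^3f\|\le C/\sqrt d,$$
such that ULA with any step size $0<\eta\le d^{-1/2}$ satisfies
$$c\,e^{-4\eta k}\le\Delta_0(k)\le C\,e^{-c\eta k}\qquad\text{for all }k\ge0 .$$
The Langevin diffusion satisfies the same bounds, with its time in place of $\eta k$. In particular, neither process has cutoff from the mode.

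The last claim follows from the two bounds. They show that $\eta\,t_0(1/2)$ is bounded, while $\eta\,t_0(\varepsilon)\ge\frac14\log(c/\varepsilon)$.

## 5 Key Steps for Establishing Cutoff

A small overlap between two concentrated measures already forces them to be close in Wasserstein distance. The following is an entropic form of the inequality in [PS25].

**Lemma 4.** Under Assumption 1,
$$W_2^2(\delta_xP^k,\nu_h)\le\frac{24}{m}\log\frac1{1-\Delta_x(k)}.$$

Theorem 1 follows from Lemma 4 and (2). For Theorem 2 we use Lemma 4 in the other direction. By reversibility, the mean of exact HMC forgets a typical starting point at most exponentially fast. A discrepancy of order $\sqrt d$ therefore survives for a logarithmic time, and the discretization error is too small to remove it.

## 6 Key Steps for the Counterexample

We rescale space so that typical points have norm of order one. Let $n$ be large, and let all spaces have dimension $O(n)$. In each of them write $\gamma=\mathcal N(0,I/n)$. The *diffusion with potential* $V_t$ is
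$$dX_t=-\nabla V_t(X_t)\,dt+\sqrt{2/n}\,dW_t ,$$
where $W$ is a Brownian motion.

**Definition 2.** A sequence of smooth maps $F$, indexed by $n$, is *tame* if $\|\nabla^kF(x)\|\le C_k(1+|x|)^{C_k}$ for all $k\ge0$, with $C_k$ independent of $n$. Time and other parameters in bounded intervals count as variables. A tame function is *admissible* if its spatial Hessian is uniformly bounded.

Tameness is preserved by sums, products, composition, $\nabla$ and $n^{-1}\Delta$. It is also preserved by $n^{-1}\log|\det|$ of a matrix field with bounded inverse.

### 6.1 A code that noise erases

Lemmas 5 and 6 are proved in Appendix C. Let $\delta>0$ be a small constant, let $B\ge\max(8,C/\delta^2)$ be an integer, and put $N=Bn$.

**Lemma 5.** There is a linear map $G:(\mathbb R^n)^{\otimes3}\to\mathbb R^N$ with the following properties.

(a) $|\langle Gs,Gt\rangle-\langle s,t\rangle|\le\delta$ for all rank-one unit tensors $s,t$.

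(b) Let $\Theta$ be uniform on the unit sphere, let $Z\sim\gamma$ be independent of it, and put $\rho_*=1/(8B)$. The law of $\sqrt{\rho_*B}\,G\Theta^{\otimes3}+\sqrt{1-\rho_*}\,Z$ is within $\sqrt{2/n}$ of $\gamma$ in $W_1$.

**Lemma 6.** If $\delta$ is small enough, there are smooth maps
$$g:\mathbb R^n\to\mathbb R^{N+1},\qquad D:\mathbb R^{N+1}\to\mathbb R^n,\qquad S:\mathbb R^{N+1}\to[0,1].$$
The maps $g$, $D$ and $1-S$ vanish outside a ball. The radius of this ball and the derivatives of each order are bounded by absolute constants, independent of $B$. Write $J=\nabla g(u)$ and $\Gamma=J^\top J$. For $2/3<|u|<3/2$:

(a) $g(u)=3^{-1/2}\big(Gu^{\otimes3}/|u|^2,\ \sqrt2(|u|-1)\big)$, and $\Gamma-I$ and its first two derivatives have norm at most $C\delta$.

(b) $D(g(u))=u$ and $\nabla D(g(u))=\Gamma^{-1}J^\top$.

(c) $S(g(u))=0$ and $\Delta S(g(u))=2(N+1-n)$.

Moreover, $S(y)\ge\min\{1,\operatorname{dist}(y,g(\mathbb R^n))^2\}$ for all $y$.

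Thus $g$ is an encoder, $D$ is a decoder, and $S$ measures distance to the code.

Put $v=1/(3B)$. For independent $Z',U,Z$ with law $\gamma$, define
$$\xi=(\sqrt v\,Z',\,g(U))\in\mathbb R^{2n+N+1}\times\mathbb R^{N+1},\qquad \pi_\rho=\mathrm{Law}\big(\sqrt{\rho/v}\;\xi+\sqrt{1-\rho}\,Z\big).$$
The diffusion with potential $|x|^2/2$ carries $\pi_\rho$ to $\pi_{\rho e^{-2t}}$ and contracts $W_1$. Replacing $U$ by $U/|U|$ costs $O(n^{-1/2})$ in $W_1$, and so does correcting the last coordinate. Hence Lemma 5(b) gives
$$W_1(\pi_\rho,\gamma)\le Cn^{-1/2}\qquad\text{for }\rho\le\rho_*. \tag{3}$$

### 6.2 Steering a point mass to the code

**Proposition 1.** Fix $\bar\rho<1$. For suitable constants $\delta$, $B$, $t_*$, $m_0>0$ and $\rho_0\in(\bar\rho,1)$, there is an admissible potential $V_t$ with
$$\nabla^2V_t\succeq m_0I,\qquad\nabla V_0(0)=0,\qquad V_t=|x|^2/2\ \text{ for }t\ge t_*,$$
whose diffusion $X_t$, started at $0$, satisfies $W_1(\mathrm{Law}(X_{t_*}),\pi_{\rho_0})\le Ce^{-cn}$.

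The proof is in Appendix D. As in reversible computation [Ben73], we write $g(U)$ into one block and then use the decoder to remove $U$ from another. Noise makes this removal imperfect, so we compensate for the error in advance.

### 6.3 Two clocks

Let $\hat S(x)=S(\sqrt{v/\rho_0}\;y)$, where $y\in\mathbb R^{N+1}$ is the last block of $x$. Put $\bar s(t)=\mathbb E\hat S(X_{t_*+t})$. The next two statements are proved in Appendix E.

**Lemma 7.** If $\bar\rho$ is close enough to $1$, there is a constant $t_1>0$ such that $\bar s'\ge1/4$ on $[0,2t_1]$ and $\bar s(t)\ge\bar s(2t_1)$ for all $t\ge2t_1$.

**Proposition 2.** For every large $d$ there are $n\asymp d$ and a smooth function $F$ on $\mathbb R^{d-1}$ with
$$\nabla F(0)=0,\qquad cI\preceq\nabla^2F\preceq CI,\qquad \|\nabla^3F\|\le C.$$
For all $t\ge C$, the diffusion with potential $F$ started at $0$ is within $Cn^{-1/2}$ of its invariant law in $W_1$.

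In the original scale this distance is $O(1)$, and (2) converts it into Theorem 3.

## 7 Discussion

The table summarizes what is now known about conditions on $\kappa$.

| Chain | Targets | Start | Conclusion | Reference |
|---|---|---|---|---|
| ULA | Gaussian | any point | cutoff if $\kappa=o(\log d)$ | [PRS26] |
| ULA, $2\eta L\le d^{-a}$ | Assumption 1 | typical | cutoff if $\kappa=o(\log d)$ | Corollary 1 |
| HMC, $Lh^2\le d^{-a}$ | Assumption 1, $M\le d^{o(1)}L^{3/2}$ | typical | cutoff if $\kappa=o(\log d)$ | Corollary 1 |
| ULA with $\eta\le d^{-1/2}$, or the diffusion | Assumption 1 | mode | can fail with $\kappa=O(1)$ | Theorem 3 |

Three questions remain open. First, Theorems 2 and 3 do not cover ULA with step size of order $1/L$. Second, the condition number in Theorem 3 is a large constant, and we do not know whether it can be taken close to one. Third, our potential involves nearest-codeword decoding, and we do not know an example whose gradient can be evaluated in polynomial time.

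## Appendix A. Contraction and Regularization

At grid times $t\le T$ (all times if $h=0$), the trajectory satisfies
$$q_t=x+tv-\int\nabla f(q_s)\,w_t(ds). \tag{4}$$
Here $w_t(ds)=(t-s)\,ds$ on $[0,t]$ if $h=0$, and $w_t$ is its trapezoidal discretization if $h>0$. In both cases $w_t$ has mass $t^2/2$, and $w_t\le w_T$.

Suppose that two trajectories start with position difference $z$ and velocity difference $u$. Their difference is $z_t=z+tu-\int H_sz_s\,dw_t$, where $mI\preceq H_s\preceq LI$. Since $LT^2/2\le1/8$,
$$\max_t|z_t|\le\tfrac87\max_t|z+tu|,\qquad\max_t|z_t-z-tu|\le\tfrac17\max_t|z+tu|. \tag{5}$$

### A.1 Proof of Lemma 1

The last two bounds are cases of (5). For the first, take $u=0$ and put $E=\int\langle z_s,H_sz_s\rangle\,dw_T$. We have $|H_sz_s|^2\le L\langle z_s,H_sz_s\rangle$, so Cauchy–Schwarz gives
$$|z_t-z|^2\le\Big(\int|H_sz_s|\,dw_T\Big)^2\le E/8 .$$
Hence $\int\langle z,H_sz_s\rangle\,dw_T\ge7E/8$ and $|z_T|^2\le|z|^2-13E/8$. By (5), $E\ge\frac{mT^2}2(\frac67)^2|z|^2$. The claim follows because $\frac{13}8(\frac67)^2\ge1$. ∎

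### A.2 Proof of Lemma 2

By Lemma 1, $\|\nabla_vq-TI\|\le T/7$. Thus $q(y,\cdot)$ is a diffeomorphism, and we set $\varphi=q(y,\cdot)^{-1}\circ q(x,\cdot)$. Apply (5) with $z=x-y$ and $z_T=0$. It gives $|\varphi(v)-v|\le\frac8{7T}|z|$ and $\max_t|z_t|\le\frac87|z|$.

Let $J_t$ and $J_t'$ be the velocity Jacobians along the two trajectories. Their norms are at most $8T/7$. Differentiating (4) and subtracting gives
$$\max_t\|J_t-J_t'\|_F\le(\tfrac87)^3\,\tfrac12MT^3|z|.$$
Therefore $A=\nabla\varphi-I=(J_T')^{-1}(J_T-J_T')$ satisfies $\|A\|\le1/3$ and $\|A\|_F\le MT^2|z|$. If $h=T$, then $A=0$.

As in [BMW26], a change of variables and Gaussian integration by parts show that the divergence equals
$$\mathbb E\big[\tfrac12|\varphi(v)-v|^2+\operatorname{tr}A-\log\det(I+A)\big].$$
The logarithmic series gives $|\operatorname{tr}A-\log\det(I+A)|\le\frac34\|A\|_F^2$. The claim follows from $1+M^2T^6\le4^\ell$, or from $A=0$ when $h=T$. ∎

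### A.3 Proof of Lemma 3

Drive $X$ from $x$ with velocities $\xi_j$. Drive $X'$ from $y$ with velocities $\xi_j+\beta_jz_j/T$, where $z_j=X_j-X_j'$ and $\beta_j\in[0,1]$. Put $z'=q(X_j,\xi_j)-q(X_j',\xi_j)$. Lemma 1 gives
$$|z_{j+1}|\le(1-\beta_j)|z'|+\beta_j|z'-z_j|+\tfrac{\beta_j}7|z_j|\le(1-\beta_j/2)|z_j|.$$

Take $\beta_j=2/(r-j)$ for $j\le r-2$, so that $|z_j|\le(r-j)|z_0|/r$ for $j\le r-1$. Take $\beta_j=1$ for the next $\ell$ steps. In the last step use the map of Lemma 2, after which the chains coincide.

By the chain rule, the KL divergence of the velocities of $X'$ from independent standard Gaussians is at most
$$\frac{|z_0|^2}{r^2T^2}\Big(2(r-1)+\frac23+1\Big)\le\frac{2|z_0|^2}{rT^2}.$$
Data processing gives the first claim. For (2), contract $W_1$ for $k$ steps using Lemma 1. Then apply the first claim with $r=\lceil\tau\rceil$, Pinsker's inequality, and convexity of $\mathsf{TV}$. ∎

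## Appendix B. Window and Delay

### B.1 Proof of Lemma 4

By Lemma 1 and Cauchy–Schwarz, $X_k$ is a Lipschitz function of $(\xi_0,\dots,\xi_{k-1})$ with squared constant at most $(8T/7)^2\cdot2\tau\le3/m$.

Let $\mu=\delta_xP^k$ and $\mu'=\delta_xP^j$, and let $\lambda$ be the normalization of $\mu\wedge\mu'$. Its density with respect to either measure is at most $1/(1-\mathsf{TV}(\mu,\mu'))$. Apply (1) to both measures and use the triangle inequality. Finally let $j\to\infty$, so that $\mu'\to\nu_h$ in $W_2$ and in $\mathsf{TV}$. ∎

### B.2 Proof of Theorem 1

At time $t_x(1-\varepsilon)$, Lemma 4 gives $\sqrt m\,W_1\le\sqrt{24\log(1/\varepsilon)}\le\sqrt{24/\varepsilon}$. By (2) with $k=\lceil6\tau\log(3/\varepsilon)\rceil$, the distance is at most $\varepsilon$ after $k+\lceil\tau\rceil+\ell$ further steps. Since $\tau\ge4$, this number is at most $8\tau\log(3/\varepsilon)+\ell$. ∎

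### B.3 Proof of Theorem 2

*Exact HMC.* Let $Y_k$ be stationary exact HMC, let $\bar y=\mathbb EY_0$, and let $\Sigma=\mathbb E|Y_0-\bar y|^2$. Integration by parts gives $\mathbb E_\nu|\nabla f|^2\le Ld$ and $d=\mathbb E_\nu\langle x-\bar y,\nabla f\rangle$. Hence $\Sigma\ge d/L$. The velocity is stationary along the flow, so $\mathbb E|Y_1-Y_0|^2\le T^2d$.

The normalized spectral measure of the function $x-\bar y$ therefore has mean at least $1-LT^2/2$. By Jensen's inequality, at $k=\lfloor a\log d/(4LT^2)\rfloor$,
$$\big\|\mathbb E[Y_k\mid Y_0]-\bar y\big\|_{L^2}\ge\sqrt\Sigma\,(1-LT^2/2)^k\ge b:=d^{-a/4}\sqrt{d/L}.$$

*Discretization.* Insert the exact trajectory into the Verlet form of (4). The quadrature is exact when $\nabla f$ is constant. The function $s\mapsto(t-s)(\nabla f(q_s)-\nabla f(x))$ has Lipschitz constant at most $CLT(|v|+T|\nabla f(x)|)$. Absorbing the feedback term as in (5), the one-step error is at most $ChLT^2(|v|+T|\nabla f(x)|)$. At stationarity its $L^2$ norm is at most $ChLT^2\sqrt d$.

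Couple the Verlet chain synchronously with $Y$, starting from $X_0=Y_0$. Lemma 1 gives
$$\sup_j\|X_j-Y_j\|_{L^2}\le C\kappa h\sqrt d\le Cd^{-a/8}b .$$
Letting $j\to\infty$, the mean of $\nu_h$ is within the same distance of $\bar y$.

*Concentration.* Let $\psi(x)$ be the distance between the means of $\delta_xP^k$ and $\nu_h$. It is $1$-Lipschitz, and $\|\psi\|_{L^2(\nu)}\ge(1-Cd^{-a/8})b$. We also have $\operatorname{Var}_\nu\psi\le1/m$ and $mb^2\ge d^{3/8}$. Thus $\mathbb E_\nu\psi\ge3b/4$ for large $d$.

Put $\mathcal G=\{\psi\ge b/2\}$. Gaussian concentration under $\nu$ gives $\nu(\mathcal G^c)\le e^{-mb^2/32}$. For $x\in\mathcal G$ we have $W_2(\delta_xP^k,\nu_h)\ge b/2$, so Lemma 4 gives $1-\Delta_x(k)\le e^{-mb^2/96}$. The claim follows because $\Delta_x$ is nonincreasing. ∎

## Appendix C. The Code

### C.1 Proof of Lemma 5

Give $G$ independent $\mathcal N(0,1/N)$ entries. The error in (a) is a $6$-linear form on $\mathbb R^n$. Its norm is at most twice its maximum over a product of $1/12$-nets, which has at most $25^{6n}$ points. By Bernstein's inequality, each point violates the bound $\delta/2$ with probability at most $2e^{-cN\delta^2}$. Hence (a) holds with probability at least $3/4$.

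For (b) we use a second-moment computation of the kind familiar from spiked tensor models [MRZ15]. Let $p_G$ be the law in (b), and let $q=\langle\Theta,\Theta'\rangle$ for independent $\Theta,\Theta'$. Let $\phi$ be the standard normal density and $\phi_r$ the bivariate one with correlation $r$. Then $\int\phi_r(y,y)/\phi(y)\,dy=1/(1-r)$. Averaging over the independent rows of $G$ gives
$$1+\mathbb E_G\,\chi^2(p_G\|\gamma)=\mathbb E(1-\rho_*q^3)^{-N}\le\mathbb Ee^{2\rho_*Nq^2}=\mathbb Ee^{nq^2/4}\le\sqrt2 .$$
The last step holds because the even moments of $q$ are at most those of $\mathcal N(0,1/n)$.

So $\mathsf{KL}(p_G\|\gamma)\le\chi^2(p_G\|\gamma)\le1$ with probability greater than $1/2$, and then (1) gives (b). Some $G$ therefore satisfies both properties. ∎

### C.2 Proof of Lemma 6

*The encoder.* Define $g$ by the formula in (a) for $1/8\le|u|\le8$. Each derivative of $u^{\otimes3}/|u|^2$, evaluated on unit vectors, is a combination of boundedly many rank-one unit tensors with bounded coefficients. Lemma 5(a) therefore bounds all derivatives of $g$. It also shows that replacing $G$ by the identity changes $\Gamma$ and its first two derivatives by at most $C\delta$.

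When $G$ is the identity, the induced metric at $u=r\theta$ is $\frac13(dr^2+3r^2|d\theta|^2+2dr^2)$. This is the Euclidean metric, which proves (a).

For unit vectors $\theta,\theta'$, we have $|\theta^{\otimes3}-\theta'^{\otimes3}|^2\ge\frac34|\theta-\theta'|^2$. This difference is a sum of three rank-one tensors of norm $|\theta-\theta'|$, so
$$|G\theta^{\otimes3}-G\theta'^{\otimes3}|^2\ge(\tfrac34-9\delta)|\theta-\theta'|^2 .$$
The last coordinate of $g$ determines $r$. Hence $|g(u)-g(u')|\ge c|u-u'|$ on the shell. Multiply $g$ by a radial cutoff that equals one on $\mathcal A=\{1/4\le|u|\le4\}$.

*The decoder.* Let $\mathcal T$ be the open $r_0$-neighborhood of $g(\{1/2\le|u|\le2\})$, for a small absolute $r_0$. Suppose $|y-g(u_0)|<r_0$ with $1/2\le|u_0|\le2$. Every minimizer of $\frac12|y-g(u)|^2$ over $\mathcal A$ lies within $Cr_0$ of $u_0$. On that ball the Hessian $\Gamma-\langle y-g,\nabla^2g\rangle$ is at least $I/2$.

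So the minimizer $u_*(y)$ is unique. By the implicit function theorem it is smooth on $\mathcal T$, has absolutely bounded derivatives, and satisfies (b).

Put $S_*(y)=|y-g(u_*(y))|^2$ and $\chi=\chi_1(S_*)\chi_2(|u_*|)$. Here $\chi_1$ equals one near $0$ and vanishes above $r_0^2/2$. The cutoff $\chi_2$ equals one on $[2/3,3/2]$ and has compact support in $(1/2,2)$. Then $\chi$ has compact support in $\mathcal T$.

Set $D=\chi u_*$ and $S=\chi S_*+1-\chi$. On the code, the Hessian of $S_*$ is twice the normal projection, which gives (c). The lower bound on $S$ holds because $S\ge S_*$ on $\mathcal T$ and $S=1$ elsewhere. ∎

## Appendix D. Steering

### D.1 Tame marginals

**Lemma 8.** Let $R(p,w)$ be tame and uniformly bounded, with $\|\nabla_w^2R\|\le1/2$. Then $\bar R(p)=-n^{-1}\log\mathbb E_{w\sim\gamma}e^{-nR(p,w)}$ is tame.

*Proof.* Let $w_t^p$ be the diffusion with potential $|w|^2/2+R(p,w)$, started at $0$, with the same noise for all $p$. Then $\nabla\bar R(p)=\lim_{t\to\infty}\mathbb E(\nabla_pR)(p,w_t^p)$. By strong convexity, each moment of $|w_t^p|$ is polynomially bounded in $|p|$, uniformly in $t$ and $n$.

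The derivative $\nabla_p^kw_t^p$ solves a linear ODE with matrix $-(I+\nabla_w^2R)\preceq-I/2$. Its forcing is a polynomial in derivatives of $R$ and lower derivatives of $w_t^p$. By induction on $k$, its norm satisfies moment bounds of the same kind. So $\mathbb E(\nabla_pR)(p,w_t^p)$ is tame uniformly in $t$, and the bounds pass to the limit. ∎

### D.2 Shears from gradient flows

A *gradient isotopy* is a family of diffeomorphisms $(A_t)_{t\in[0,1]}$ with $A_0=\mathrm{id}$ and $\partial_tA_t=\nabla\phi_t\circ A_t$, where $\phi$ is admissible. We require that $A_t$ and $A_t^{-1}$ are tame, and linear outside a ball of bounded radius. After smooth changes of time, the end maps $A_1$ are closed under composition and inversion.

**Lemma 9.** Let $k$ be tame, and let $\omega$ be a spare block with the same dimension as $y$. On any ball of fixed radius, the shear $(x,\omega,y)\mapsto(x,\omega,y+k(x))$ agrees with the end map of a gradient isotopy.

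*Proof.* We use two kinds of end map.

First, a positive definite matrix with bounded norm and bounded inverse is an end map, generated by its logarithm. Every $2\times2$ matrix of positive determinant is a product of positive definite matrices [Bal67]. Hence $\mathsf B(x,\omega,y)=(x,\omega,y+\omega)$ is an end map.

Second, let $\psi$ be tame and supported in a bounded ball, with $\|\nabla^2\psi\|\le1/2$. The displacement interpolation $A_t=\mathrm{id}+t\nabla\psi$ [McC97] is a gradient isotopy, with $\phi_t=(\psi+\frac t2|\nabla\psi|^2)\circ A_t^{-1}$.

Take $\psi=j^{-1}\chi\,\langle\omega,k(x)\rangle$, where the cutoff $\chi$ equals one on a large ball and the integer $j$ is chosen large afterwards. Inside that ball, $A_1$ acts on $(x,\omega)$ alone and adds $k(x)/j$ to $\omega$. Therefore
$$A_1^{-1}\,\mathsf B\,A_1\,\mathsf B^{-1}(x,\omega,y)=(x,\omega,y+k(x)/j).$$
Compose this map $j$ times. All intermediate points stay in a ball whose radius does not depend on $j$. ∎

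### D.3 The code in flat coordinates

Let $\sigma>0$ be a small constant, chosen after $\delta$ and $B$. For $s\in[0,\sigma^3]$ put $\sigma_s^2=\sigma^2+2s$, and let $\mu_s$ be the law of $\xi+\sigma_sZ$. Write a sample as $(x_1,x_2,x_3,y)\in\mathbb R^n\times\mathbb R^n\times\mathbb R^{N+1}\times\mathbb R^{N+1}$, where
$$x_i=\sqrt{v+\sigma_s^2}\,Z_i,\qquad y=g(U)+\sigma_sZ_4 .$$
Let $Q(a)=J\Gamma^{-1/2}$ for $3/4\le|a|\le4/3$, extended by a radial cutoff. Define $\Psi(x_1,x_2,x_3,y)=p=(a,e,b,\omega)$ by
$$a=\frac{\sigma x_1}{\sqrt v}+D(y),\qquad b_0=\frac{y-g(a)}\sigma,\qquad\omega=\frac{x_3}{\sqrt v},$$
$$e_0=\frac{x_2}{\sqrt v}+Q^\top b_0,\qquad b=b_0-Qe_0,\qquad e=e_0+Q^\top b .$$
Thus $\Psi$ is a composition of positive block scalings and tame shears, and no shear involves the third block. Put $w=(U-D(y))/\sigma$.

**Lemma 10.** For small $\delta$ and $\sigma$, there is a tame function $R_s(p,w)$, supported in a bounded ball and with $\|\nabla^2_{p,w}R_s\|\le1/2$, such that the following holds. The law of $(p,w)$ and the law $\lambda_s\propto e^{-nR_s}\gamma$ have proportional densities on a bounded open set $\Omega'$. Both give $\Omega'$ mass at least $1-Ce^{-cn}$.

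*Proof.* The map $(U,Z_1,\dots,Z_4)\mapsto(p,w)$ is a tame diffeomorphism with tame inverse and constant Jacobian determinant. So $(p,w)$ has density proportional to $e^{-n\Phi_s}$, where $2\Phi_s=|U|^2+\sum_i|Z_i|^2$. Let
$$\Omega=\{\tfrac34<|a|<\tfrac43,\ \ |e|,|w|<3,\ \ |b|,|\omega|<3\sqrt B\},$$
$$\Omega'=\{0.9<|a|<1.1,\ \ |e|,|w|<2,\ \ |b|,|\omega|<2\sqrt B\}.$$

*Expansion on $\Omega$.* Here $Q^\top Q=I$. With $\Pi=I-QQ^\top$, we get $e=Q^\top b_0$ and $b=\Pi b_0-Qx_2/\sqrt v$. Also $y=g(a)+\sigma b_0$ and $U=D(y)+\sigma w$. Taylor's formula in $\sigma$ and Lemma 6(b) give
$$U=a+O(\sigma),\qquad Z_1=-\Gamma^{-1/2}e+O(\sigma),\qquad Z_4=\Pi b_0-Jw+O(\sigma),$$
together with $Z_2=x_2/\sqrt v+O(\sigma)$ and $Z_3=\omega+O(\sigma)$. The remainders are measured in $C^2(\Omega)$, with constants depending on $B$. Hence
$$2\Phi_s=|a|^2+\langle e,\Gamma^{-1}e\rangle+|b|^2+|\omega|^2+\langle w,\Gamma w\rangle+O(\sigma).$$

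By Lemma 6(a), $\Phi_s-\frac12|(p,w)|^2$ has $C^2(\Omega)$ norm at most $C\delta+C(B)\sigma$, where the first constant is absolute. Multiply it by a product of radial cutoffs that is supported in $\Omega$, equals one on $\Omega'$, and has absolutely bounded $C^2$ norm. This defines $R_s$. Its $C^2$ norm is as small as we wish if we choose first $\delta$ and then $\sigma$.

*Mass under $\lambda_s$.* We have $\gamma(\Omega'^c)\le Ce^{-c_0n}$ for an absolute $c_0$, and $\lambda_s\le e^{2n\sup|R_s|}\gamma$. It suffices to arrange $\sup|R_s|\le c_0/4$.

*Mass under the true law.* With probability $1-Ce^{-cn}$, the norms of $U$, $Z_1$, $Z_2$ and $Q(U)^\top Z_4$ are within one percent of $1$, and those of $Z_3$ and $Z_4$ are within one percent of $\sqrt B$. On this event, up to errors $O(\sigma)$,
$$a=U,\quad e=-\Gamma^{1/2}Z_1,\quad b=\Pi Z_4-QZ_2,\quad\omega=Z_3,\quad w=-\Gamma^{-1/2}Q^\top Z_4 .$$
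So $(p,w)\in\Omega'$. ∎

### D.4 Proof of Proposition 1

We first build a diffusion $Y_r$ with an admissible potential $\hat V_r$ that need not be convex.

Suppose that densities $\varrho_r\propto e^{-nE_r}$ solve $\partial_r\varrho_r+\operatorname{div}(\varrho_r\nabla\phi_r)=0$, with $E$ and $\phi$ admissible. Then they also solve the Fokker–Planck equation for the potential $E_r-\phi_r$, so they are the laws of that diffusion. After a change of time that freezes each path near its ends, the potentials of consecutive paths join smoothly, up to irrelevant additive constants.

**Step 1: from $\delta_0$ to $\gamma$.** Let $u(r)$ be smooth and positive for $r>0$, equal to $2r$ near $0$ and to $1$ near $r=1$. Under the potential $(2-u')|x|^2/(4u)$, the law is $\mathcal N(0,u(r)I/n)$. This potential vanishes near $r=0$.

**Step 2: from $\gamma$ to the $p$-marginal $\bar\lambda_0$ of $\lambda_0$.** We reverse the Ornstein–Uhlenbeck flow, as in [KM12]. For $\theta\in[0,\pi/2]$ set
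$$R^\theta(p)=-n^{-1}\log\mathbb E_{z,w\sim\gamma}\exp\big(-nR_0(p\sin\theta+z\cos\theta,\,w)\big).$$
The laws proportional to $e^{-nR^\theta}\gamma$ join $\gamma$ to $\bar\lambda_0$. Their velocity potential is $-(R^\theta-R^0)\cot\theta$, where $R^0$ is a constant.

By Lemma 8, $R^\theta$ is tame in $(\theta,p)$. Since $R^\theta-R^0$ vanishes at $\theta=0$, the velocity potential is tame too. Finally,
$$\nabla^2R^\theta=\sin^2\theta\,\big(\mathbb E\nabla_p^2R_0-n\operatorname{Cov}(\nabla_pR_0)\big),$$
with moments taken under the tilted law of $(z,w)$. That law is $n/2$-strongly log-concave, so the Poincaré inequality gives $\|\nabla^2R^\theta\|\le C\sin^2\theta$. Both potentials are therefore admissible.

**Step 3: onto the code.** By Lemma 9, there is a gradient isotopy $A_r$ whose end map agrees with $\Psi^{-1}$ on a ball containing the projection of $\Omega'$. By Lemma 8, the marginal $\bar\lambda_s$ has potential $|p|^2/2+\bar R_s$, where $\bar R_s$ is tame with bounded support. The pushforward $(A_r)_\#\bar\lambda_s$ has potential
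$$\big(|p|^2/2+\bar R_s+n^{-1}\log\det\nabla A_r\big)\circ A_r^{-1}.$$
This function is tame, and quadratic outside a bounded ball, so it is admissible. Write $\tilde\mu_s=(A_1)_\#\bar\lambda_s\propto e^{-n\tilde E_s}$. Following the path with $s=0$ brings the diffusion to $\tilde\mu_0$.

**Step 4: switching off the drift.** Write $\mu_s\propto e^{-nE_s}$. By Lemma 10, $\mu_s$ and $\tilde\mu_s$ are marginals of two joint densities that are proportional on an open set of mass $1-Ce^{-cn}$ under each. Both joint laws have tame potentials and bounded moments. Applying Cauchy–Schwarz on the complement of that set gives
$$\int(1+|x|)\,|\mu_s-\tilde\mu_s|+\frac1n\int|\nabla\mu_s-\nabla\tilde\mu_s|\le Ce^{-cn}.$$
Since $\mu_s(\nabla E_s-\nabla\tilde E_s)=n^{-1}\nabla(\tilde\mu_s-\mu_s)+(\tilde\mu_s-\mu_s)\nabla\tilde E_s$, we obtain
$$W_1(\mu_0,\tilde\mu_0)+\sup_s\mathbb E_{\mu_s}|\nabla E_s-\nabla\tilde E_s|\le Ce^{-cn}. \tag{6}$$

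Choose a smooth function $s(r)$ that is initially zero, with $0\le s'\le1$ and $s'=1$ for $r\ge r_1$. Arrange that $s(r_2)\le\sigma^3$ for some $r_2>r_1$. Continue with $\hat V_r=(1-s')\tilde E_{s(r)}$, which is zero for $r\ge r_1$.

We have $\partial_s\mu_s=n^{-1}\Delta\mu_s$, so $\mu_{s(r)}$ solves the Fokker–Planck equation for the potential $(1-s')E_{s(r)}$. The superposition principle [Tre16, Theorem 2.5] states that a weakly continuous solution of such an equation, with integrable drift, is the family of marginals of a weak solution of the corresponding SDE. Couple that weak solution synchronously with $Y$. Since $\nabla\hat V_r$ is Lipschitz, Grönwall's inequality and (6) give
$$W_1(\mathrm{Law}(Y_{r_2}),\mu_{s(r_2)})\le Ce^{-cn}.$$

**Step 5: making the potential convex.** Choose a smooth function $\beta>0$ with $\beta'>0$ such that
$$\beta'/\beta\ge1+\sup\|\nabla^2\hat V\|\ \text{ on }[0,r_1],\qquad \beta^2=v+\sigma^2+2s(r)\ \text{ for }r\ge r_2.$$
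To do so, prescribe $\beta'/\beta$ and integrate backwards from $r_2$.

Set $dt=dr/\beta^2$ and $X_t=Y_r/\beta(r)$. Then $X$ is the diffusion with potential
$$V_t(x)=\beta\beta'|x|^2/2+\hat V_r(\beta x).$$
Its Hessian $\beta^2\big((\beta'/\beta)I+\nabla^2\hat V_r\big)$ is uniformly positive definite, and $\nabla V_0(0)=0$. For $r\ge r_2$ the potential equals $|x|^2/2$. Take $t_*=t(r_2)$ and $\rho_0=v/\beta(r_2)^2$. Then $\rho_0>\bar\rho$ when $\sigma$ is small. ∎

## Appendix E. Removing the Time Dependence

We use two properties of the process $X$ from Proposition 1.

First, by strong convexity, $X_t$ has bounded moments and satisfies a log-Sobolev inequality with constant $O(1/n)$, uniformly in $t$. So Lipschitz functions of $X_t$ have variance $O(1/n)$, and $\mathbb P(|X_t|>r)\le e^{-cn}$ for a constant $r$.

Second, for tame $\psi$, the function $t\mapsto\mathbb E\psi(t,X_t)$ has bounded derivatives of every order. This follows by iterating Itô's formula.

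### E.1 Proof of Lemma 7

All constants in this proof are absolute, apart from those in errors that vanish as $n\to\infty$.

Let $y_t$ be the last block of $\sqrt{v/\rho_0}\,X_{t_*+t}$. Its generator is $\mathcal L=-y\cdot\nabla+\frac v{\rho_0n}\Delta$. Uniformly in $t$, its law is within $o(1)$ in $W_1$ of the law of
$$y_t'=e^{-t}g(U)+\sqrt{v(\rho_0^{-1}-e^{-2t})}\;Z .$$
Since $vB=1/3$, the function $\mathcal LS$ is $C$-Lipschitz, and $\mathbb E|y_t'-g(U)|\le C(\sqrt t+\sqrt{1-\rho_0})$. By Lemma 6(c), for $2/3<|u|<3/2$,
$$\mathcal LS(g(u))=\frac{2v(N+1-n)}{\rho_0n}\in[\tfrac12,1].$$
Hence $\bar s'=\mathbb E\mathcal LS(y_t)\in[1/4,2]$ on an interval $[0,t_0]$, provided $\rho_0$ is close to $1$.

For $t\ge t_0$, the Gaussian part of $y'_t$ has variance at least $c/N$ in each coordinate. So any ball of radius $2r'$ has probability at most $(Cr')^{N}$. The range of $g$ is covered by $(C/r')^n$ balls of radius $r'$, and $N\ge8n$. For a small constant $r'$, it follows that $y_t'$ is at distance at least $r'$ from this range with probability at least $1/2$. Thus $\bar s(t)\ge s_0:=r'^2/3$ for all $t\ge t_0$.

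Finally, take $\rho_0$ so close to $1$ that $\bar s(0)\le s_0/2$, and put $2t_1=\min(t_0,s_0/4)$. Then $\bar s(2t_1)\le s_0$, which proves the lemma. ∎

### E.2 Proof of Proposition 2

**Step 1: localization.** Let $\chi$ be a cutoff equal to one on $\{|x|\le2r\}$. Let $\Upsilon$ be a smooth convex radial function that vanishes on $\{|x|\le r\}$, has Hessian at least $I$ on $\{|x|\ge2r\}$, and has bounded second and third derivatives. Set
$$\tilde V_t=\tfrac12|x|^2+\chi\,(V_t-\tfrac12|x|^2)+C_1\Upsilon+\alpha(t).$$
Choose $C_1$ so that $\nabla^2\tilde V_t\succeq m_0I$ everywhere. Choose $\alpha$, equal to zero for $t\ge t_*$, so that
$$\mathbb E\,\partial_t\tilde V_t(X_t)=0 . \tag{7}$$
Then $\partial_t\tilde V$ and all second and third derivatives of $\tilde V$ are bounded. Moreover, $\mathbb E|\nabla\tilde V_t-\nabla V_t|(X_t)\le Ce^{-cn}$.

**Step 2: the first clock.** Let $K$ be a large constant, chosen last. Add a block $z\in\mathbb R^{N'}$ and put $\Lambda^2=N'/(Kn)$. For every large $d$, we can choose $n\asymp d$ and $N'$ so that the total dimension is $d-1$ and $\Lambda e^{-2Kt_*}\in[4,8]$. Define
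$$\zeta(z)=\frac{\Lambda^2-|z|^2}{2\Lambda},\qquad\zeta_0(t)=\frac\Lambda2e^{-2Kt}.$$
Under the potential $K|z|^2/2$, started at $0$, the mean of $\zeta$ at time $t$ is $\zeta_0(t)$.

Let $\theta$ be the inverse function of $\zeta_0$. Since $\zeta_0(t_*)\ge2$, the function $\tilde V_{\theta(\zeta)}$ equals $\tilde V_{t_*}$ for $0<\zeta\le2$. We extend it by this value to $\zeta\le0$. For $\zeta\ge2$ we have $|\theta'|+|\theta''|\le1/K$.

**Step 3: stopping the first clock.** Fix a cutoff $\chi_1(t)$ that equals one for $t\le t_*+t_1$ and zero for $t\ge t_*+2t_1$. Put
$$\bar\zeta=\chi_1\zeta_0,\qquad p=-\frac{\Lambda\chi_1'\zeta_0}{\Lambda-2\bar\zeta},$$
with $p=0$ wherever $\chi_1'=0$.

Let $X_t'$ be the diffusion with potential $(K-p(t)/\Lambda)|z|^2/2$, started at $0$ and independent of $X$. It is an isotropic Gaussian, and the equation for its variance gives $\mathbb E\zeta(X_t')=\bar\zeta(t)$. In particular,
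$$X_t'\sim\mathcal N(0,I/(Kn))\quad\text{exactly, for all }t\ge t_*+2t_1. \tag{8}$$

Define
$$\mathcal W(t,\zeta)=p(t)\zeta-\int_0^tp'(u)\bar\zeta(u)\,du .$$
It satisfies
$$\partial_\zeta\mathcal W=p(t),\qquad\partial_t\mathcal W=p'(t)\,(\zeta-\bar\zeta(t)). \tag{9}$$
It vanishes for $t\le t_*+t_1$ and is constant for $t\ge t_*+2t_1$.

By Lemma 7, we may define $\tilde{\mathcal W}(s,\zeta)=\mathcal W(t_*+\bar s^{-1}(s),\zeta)$ for $s\in[\bar s(t_1),\bar s(2t_1)]$. Extending it by its end values gives a smooth function. On $\{|\zeta|\le1\}$, its $C^2$ norm is at most $CK^2e^{-2Kt_1}$.

**Step 4: the potential.** Let $\chi_2$ be a cutoff equal to one on $[-\frac12,\frac12]$ and supported in $[-1,1]$. Set
$$F(x,z)=\frac K2|z|^2+\tilde V_{\theta(\zeta(z))}(x)+\chi_2(\zeta(z))\,\tilde{\mathcal W}\big(\hat S(x),\zeta(z)\big).$$
The last two terms depend on $z$ only where $\zeta\ge-1$. There, $|\nabla\zeta|\le2$ and $\|\nabla^2\zeta\|\le1$. Hence $\nabla^2F$ differs from $\operatorname{diag}(\nabla^2\tilde V_\theta,KI)$ by at most
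$$C/K+CK^2e^{-2Kt_1},$$
where $C$ does not depend on $K$. Fix $K$ so large that $F$ is $m_0/2$-strongly convex and $4e^{-2Kt_1}<1/2$. The second and third derivatives of $F$ are bounded, and $\nabla F(0,0)=0$.

**Step 5: comparison of drifts.** We claim that
$$\sup_{t\ge0}\ \mathbb E\Big|\nabla F(X_t,X_t')-\big(\nabla V_t(X_t),\,(K-p(t)/\Lambda)X_t'\big)\Big|\le Cn^{-1/2}. \tag{10}$$
The gradient of $F$ has components
$$\nabla_xF=\nabla\tilde V_{\theta(\zeta)}+\chi_2\,\partial_s\tilde{\mathcal W}\,\nabla\hat S,\qquad\nabla_zF=Kz-\Big[\theta'(\zeta)\,\partial_t\tilde V_{\theta(\zeta)}+\partial_\zeta(\chi_2\tilde{\mathcal W})\Big]\frac z\Lambda .$$
These expressions are $C(1+|z|)$-Lipschitz in the two scalar arguments $\zeta$ and $s=\hat S(x)$. Both arguments have variance $O(1/n)$. We may therefore replace them by their means at a cost of $O(n^{-1/2})$. There are then three cases.

- **$t\le t_*$.** Here $\theta(\bar\zeta)=t$, and $\chi_2$ vanishes near $\bar\zeta$. The only extra term contains $\partial_t\tilde V_t(X_t)$, which has mean zero by (7) and variance $O(1/n)$.
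- **$t_*\le t\le t_*+t_1$.** Here $\tilde V_\theta=\tilde V_{t_*}$ and $\partial_t\tilde V_\theta=0$. Also $\tilde{\mathcal W}$ vanishes together with its gradient.
- **$t\ge t_*+t_1$.** Again $\tilde V_\theta=\tilde V_{t_*}$, and now $\chi_2=1$ near $\bar\zeta$. By (9) and Lemma 7, $\partial_s\tilde{\mathcal W}=0$ and $\partial_\zeta\tilde{\mathcal W}=p(t)$.

Together with Step 1, this proves (10).

Now couple the diffusion with potential $F$, started at $0$, synchronously with $(X,X')$. By strong convexity and (10), their expected distance is at most $Cn^{-1/2}$ at all times. Letting $t\to\infty$ shows that the invariant law is within $Cn^{-1/2}$ of $\gamma\otimes\mathcal N(0,I/(Kn))$ in $W_1$. By Proposition 1, (3) and (8), the law of $(X_t,X'_t)$ is within $Cn^{-1/2}$ of the same product for all $t\ge C$. The triangle inequality completes the proof. ∎

### E.3 Proof of Theorem 3

For $x\in\mathbb R^{d-1}$ and $x_d\in\mathbb R$, set
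$$f(x,x_d)=nF(x/\sqrt n)+x_d^2/2 .$$
The bounds on $f$ follow from Proposition 2. Let $\Xi_t$ solve $d\Xi_t=-\nabla f(\Xi_t)\,dt+\sqrt2\,dW_t$ with $\Xi_0=0$. By the same proposition, $W_1(\mathrm{Law}(\Xi_t),\nu)\le C$ for all $t\ge C$.

*Discretization.* We use the standard mean-square argument [DM19, LZT22]. We have $\mathbb E|\nabla f(\Xi_t)|^2\le Cd$ and $|\nabla\Delta f|\le C\sqrt d$. Consider the local error
$$\int_{k\eta}^{(k+1)\eta}\big(\nabla f(\Xi_s)-\nabla f(\Xi_{k\eta})\big)\,ds .$$
By Itô's formula, its $L^2$ norm is at most $C\eta^{3/2}\sqrt d$. Its conditional mean given the past has $L^2$ norm at most $C\eta^2\sqrt d$.

Let $e_k$ be the $L^2$ distance between $\Xi_{k\eta}$ and the synchronously coupled ULA iterate. Then
$$e_{k+1}^2\le(1-m\eta)^2e_k^2+C\eta^2\sqrt d\,e_k+C\eta^3d .$$
So $e_k\le C\eta\sqrt d\le C$ for all $k$. Letting $k\to\infty$ gives $W_1(\nu_h,\nu)\le C$. Hence $W_1(\delta_0P^k,\nu_h)\le C$ once $\eta k\ge C$.

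*Upper bound.* For large $d$, Assumption 1 holds with $\ell=0$ and $\tau=1/(2m\eta)$. Then (2) gives $\Delta_0(k)\le Ce^{-c\eta k}$.

*Lower bound.* The last coordinate is a centered Gaussian whose variance is $1-(1-\eta)^{2k}$ times its stationary value. Hence $\Delta_0(k)\ge c(1-\eta)^{2k}\ge ce^{-4\eta k}$.

*The diffusion.* The upper bound follows by letting $\eta\to0$, since $\mathsf{TV}$ is weakly lower semicontinuous. The lower bound again follows from the last coordinate. ∎
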